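\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Scale Invariant Sparse Recovery with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether any activation function allows a network with one hidden layer to solve a linear inverse problem at all signal scales. For $\relu$ this is known to fail even for $1$-sparse vectors. We show that the activation $t\log|t|$ succeeds. A bias-free network with this activation is exactly scale invariant if its two weight matrices multiply to zero. Whenever the measurement matrix is injective on the $s$-sparse vectors, or on any finite union of subspaces, such a network of finite width recovers every signal exactly, and its worst-case noise amplification is within a factor $1+\epsilon$ of the best that any decoder achieves. Polynomial width suffices for any fixed relative accuracy with $O(s\log(en/s))$ measurements. The logarithm is necessary: the $\relu$ lower bound extends to all locally Lipschitz activations and to all activations of growth $o(|t|\log|t|)$. On signals of dynamic range $R$, stable recovery with one $\relu$ layer is possible, and the smallest width is $\Theta(\log R)$. Finally, we determine all positive homogeneous functions that one hidden layer with continuous activations can represent, and we deduce a universal approximation theorem that characterizes the admissible activations.
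\end{abstract}

\section{Introduction}

In compressed sensing, a sparse vector $x\in\R^n$ has to be computed from $y=Ax+e$, where $A\in\R^{m\times n}$ has far fewer rows than columns and $e$ is noise \cite{FR}. The problem has no preferred unit of amplitude. It is therefore natural to ask that a decoder $f$ be \emph{positive homogeneous}, meaning $f(\lambda y)=\lambda f(y)$ for $\lambda\ge0$. For neural networks, the usual way to obtain this is to use $\relu$ and delete the biases \cite{Mohan}.

Bamberger, Heckel and Krahmer \cite{BHK} showed that two hidden $\relu$ layers solve the problem to arbitrary precision. Two of their other results appear to rule out a single hidden layer. First, with one hidden $\relu$ layer, the worst relative error on $1$-sparse vectors is at least $\sqrt{1-m/n}$ \cite[Corollary 2.1]{BHK}. Second, if every bias-free network with a continuous activation $\sigma$ is positive homogeneous, then $\sigma$ is a combination of $\relu(t)$ and $\relu(-t)$ \cite[Corollary 3.2]{BHK}.

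The second statement concerns all choices of weights, whereas a decoder needs only one good choice. This leaves the following question.
\begin{quote}
Is there an activation function with which one hidden layer recovers sparse vectors at all scales?
\end{quote}
The answer is yes. Let $h(t)=t\log|t|$, with $h(0)=0$. This function is not homogeneous, but it satisfies $h(\lambda t)=\lambda h(t)+h(\lambda)t$. Hence
\begin{equation}\label{eq:leibniz}
W_2\,h(W_1\lambda y)=\lambda\,W_2\,h(W_1y)+h(\lambda)\,W_2W_1y ,
\end{equation}
and the network is homogeneous as soon as $W_2W_1=0$. We call such networks \emph{balanced}. The $\relu$ lower bound comes from the fact that the odd part of $\relu$ is linear. The function $h$ is odd and nonlinear, so that obstruction disappears.

\subsection{Contributions of this work}

Our main result is that balanced networks with activation $h$ solve sparse recovery exactly and with essentially optimal stability, under the sole assumption that the measurements determine the signal. Compared with \cite[Corollary 2.2]{BHK}, this removes one hidden layer, removes the approximation error, and lowers the noise constant by a factor arbitrarily close to $3$. If a small relative error is allowed, restricted isometries admit balanced decoders of polynomial width.

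We then show that $h$ is forced, in two senses. Activations that grow more slowly than $h$, or that are locally Lipschitz, obey the same lower bound as $\relu$. Moreover, every positive homogeneous function computed by one hidden layer is built from $t$, $|t|$ and $t\log|t|$, even if each neuron has its own continuous activation. For $\relu$ itself, we turn the impossibility theorem of \cite{BHK} into a sharp rate: the necessary and sufficient width is logarithmic in the range of amplitudes.

Section~\ref{sec:main} states the results. Section~\ref{sec:uat} proves the classification and approximation theorems, and Section~\ref{sec:inverse} proves the results on inverse problems. Section~\ref{sec:discussion} describes what remains open.

\subsection{Related work}

\paragraph{Homogeneous networks.}
Tang et al.\ \cite{Tang} proved that bias-free $\relu$ networks approximate continuous positive homogeneous functions. Two hidden layers suffice for this and one does not \cite[Theorems 2.5 and 2.6]{BHK}. The parity obstruction for one layer also appears in \cite{Bach}. Polyakov \cite{Polyakov} obtains homogeneity by normalizing the input and rescaling the output, which adds nonlinear operations around the hidden layer. Van Nuland \cite{vN} separates one from two hidden layers for uniform approximation on unbounded domains.

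\paragraph{Sparse recovery with neural networks.}
Unrolled thresholding algorithms \cite{GL,Chen} have errors that decay geometrically with depth. Recently, Brunck et al.\ \cite{Brunck} and Zimmermann \cite{Zimmermann} proved that two hidden $\relu$ layers represent every continuous piecewise linear function. Applied to a piecewise linear extension of the map $Ax\mapsto x$, this gives exact sparse recovery with two hidden layers. We know of no earlier scale invariant decoder with one hidden layer, exact or approximate.

\paragraph{The function $t\log|t|$.}
The cancellation in \eqref{eq:leibniz} is classical in other fields. It underlies Ribe's functional $\sum_jh(y_j)-h(\sum_jy_j)$ and the Kalton--Peck construction in Banach space theory \cite{Ribe,KP}. In probability, $|t|$ and $t\log|t|$ make up the characteristic exponent of a $1$-stable law, and balance corresponds to strict stability \cite[Section 14]{Sato}. Lemma~\ref{lem:H} below is the integral formula of that theory, and density among the continuous homogeneous functions is essentially dual to the uniqueness of the spectral measure. The new steps in our recovery theorem are exact interpolation on a union of subspaces by finitely many neurons, and approximation relative to the distance from that union. We also use two standard devices: isolating one ridge function by differentiation \cite{Pinkus}, and sampling an integral representation \cite{Barron}.

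\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for the canonical unit vectors, and $a_j=A\mathbf e_j$. The set of vectors with at most $s$ nonzero entries is $\Sigma_s$, where $1\le s\le n$, and $\sigma_s(x)_1=\min_{x'\in\Sigma_s}\|x-x'\|_1$. The matrix $A$ has the $(2s,\delta)$-RIP if $(1-\delta)\|x\|_2\le\|Ax\|_2\le(1+\delta)\|x\|_2$ for all $x$ with at most $2s$ nonzero entries.

\begin{definition}
A network with one hidden layer, activation $\sigma$ and width $K$ is a function $f(y)=W_2\sigma(W_1y+b_1)+b_2$, where $W_1\in\R^{K\times m}$, $W_2\in\R^{n\times K}$ and $\sigma$ acts entrywise. It is a \emph{balanced $\sigma$-network} if $b_1=0$, $b_2=0$ and $W_2W_1=0$.

A \emph{ridge sum} is a function $f(y)=\sum_{k=1}^Kc_k\,g_k(\ip{w_k}{y})$ with $c_k\in\R^n$, $w_k\in\R^m$ and continuous $g_k:\R\to\R$.
\end{definition}

Ridge sums include all networks with one hidden layer, continuous activation and arbitrary biases.

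\begin{definition}
Let $\cE_m$ be the vector space of functions $\R^m\to\R$ given by finite sums
\[
\ip{\ell}{y}+\sum_k\alpha_k|\ip{w_k}{y}|+\sum_k\beta_k\,h(\ip{w_k}{y})
\qquad\text{with}\qquad\sum_k\beta_kw_k=0 .
\]
\end{definition}

By \eqref{eq:leibniz}, all functions in $\cE_m$ are positive homogeneous.

\section{Main Results}\label{sec:main}

We begin with sparse recovery, then show that the usual activations cannot replace $h$, and end with general positive homogeneous functions.

\subsection{Balanced networks reconstructing sparse signals}

\begin{corollary}[Exact recovery with one hidden layer]\label{cor:rip}
Let $A\in\R^{m\times n}$ have the $(2s,\delta)$-RIP with $\delta\in(0,1)$, and let $\epsilon>0$. There is a balanced $h$-network $f$ such that for all $x\in\R^n$ and $e\in\R^m$,
\[
\|f(Ax+e)-x\|_2\le\Big(1+(1+\epsilon)\frac{1+\delta}{1-\delta}\Big)\sigma_s(x)_1+\frac{1+\epsilon}{1-\delta}\,\|e\|_2 .
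\]
\end{corollary}

In particular, $f(Ax)=x$ for every $s$-sparse $x$. The corollary follows from our main theorem.

\begin{theorem}\label{thm:main}
Let $U\ne\{0\}$ be a finite union of subspaces of $\R^n$, let $A\in\R^{m\times n}$ be injective on $U$, and put
\begin{equation}\label{eq:tau}
\tau=\inf_{x,x'\in U,\ x\ne x'}\frac{\|Ax-Ax'\|_2}{\|x-x'\|_2}.
\end{equation}
Then $\tau>0$, and for every $\epsilon>0$ there is a balanced $h$-network $f$ with
\[
\|f(Ax+e)-x\|_2\le\frac{1+\epsilon}{\tau}\,\|e\|_2\qquad\text{for all }x\in U,\ e\in\R^m .
\]
No function $\R^m\to\R^n$ satisfies this inequality with a constant below $1/\tau$.
\end{theorem}

The width in Theorem~\ref{thm:main} is finite, but our proof gives no useful bound on it. For approximate recovery we can bound the width.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $m\le n$, and let $A\in\R^{m\times n}$ have the $(2s,\delta)$-RIP with $0<\delta\le1/4$. Then there is a balanced $h$-network $f$ of width at most $n^C$ with
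\[
\|f(Ax+e)-x\|_2\le C\delta\|x\|_2\qquad\text{for all }x\in\Sigma_s,\ \|e\|_2\le\delta\|x\|_2 .
\]
\end{theorem}

Normalized Gaussian matrices have this RIP with high probability for $m=O(\delta^{-2}s\log(en/s))$ \cite[Chapter 9]{FR}.

\subsection{Necessity of the logarithm}

\begin{theorem}\label{thm:lower}
Let $A\in\R^{m\times n}$ with $m\le n$, and let $f=\sum_kc_kg_k(\ip{w_k}{\cdot})$ be a ridge sum. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $g_k(t)=o(|t|\log|t|)$ as $|t|\to\infty$, for every $k$;
\item $g_k(t)-g_k(0)=o(|t|\log(1/|t|))$ as $t\to0$, for every $k$.
\end{enumerate}
Then
\[
\sup_{x\in\Sigma_1\setminus\{0\}}\frac{\|f(Ax)-x\|_2}{\|x\|_2}\ge\sqrt{1-\frac mn}.
\]
\end{theorem}

Case (ii) covers every locally Lipschitz activation with arbitrary biases, such as GELU, SiLU, $\tanh$, $\sin$ and positive integer powers of $\relu$. By Theorem~\ref{thm:main}, neither $o$ can be replaced by $O$.

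If the amplitudes lie in a bounded range, a $\relu$ layer with biases can imitate $h$. The resulting width is optimal in its dependence on the range.

\begin{theorem}\label{thm:range}
Let $m<n$, let $A$ be injective on $U=\Sigma_s$, and let $\tau$ be as in \eqref{eq:tau}. Fix $0<\delta<\sqrt{1-m/n}$ and $D>1/\tau$. Let $K(R)$ be the least width of a $\relu$ network $f$ with one hidden layer such that
\[
\|f(Ax+e)-x\|_2\le\delta\|x\|_2+D\|e\|_2
\]
whenever $x\in\Sigma_s$, $1\le\|x\|_2\le R$ and $\|e\|_2\le\|x\|_2$. Then $K(R)=\Theta(\log R)$ as $R\to\infty$, with constants depending on $A,s,\delta,D$.
\end{theorem}

No bound on the weights or biases is assumed.

\subsection{Universal approximation with one hidden layer}

\begin{theorem}\label{thm:structure}
The positive homogeneous ridge sums $\R^m\to\R$ are exactly the functions in $\cE_m$.
\end{theorem}

The next statement is the counterpart, for one hidden layer, of the characterization of $\relu$ for two or more hidden layers in \cite[Theorem 2.5]{BHK}.

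\begin{theorem}\label{thm:uat}
For continuous $\sigma:\R\to\R$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item All balanced $\sigma$-networks are positive homogeneous. Moreover, for all $m\ge1$, $\epsilon>0$ and continuous positive homogeneous $g:\R^m\to\R$, some balanced $\sigma$-network $f$ satisfies $|f(y)-g(y)|\le\epsilon\|y\|_2$ on $\R^m$.
\item $\sigma(t)=\alpha t+\beta|t|+\gamma\,t\log|t|$ with $\alpha,\beta,\gamma\in\R$ and $\beta\gamma\neq0$.
\end{enumerate}
\end{theorem}

Consequently, the bias-free decoders of \cite{BHK} for low-rank matrix recovery and phase retrieval can also be realized with one hidden layer, up to an additional error $\epsilon\|y\|_2$.

\section{Universal Approximation}\label{sec:uat}

In this section we prove Theorems~\ref{thm:structure} and \ref{thm:uat}. We first relate $\cE_m$ to balanced networks.

\begin{lemma}\label{lem:realize}
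Let $\sigma(t)=\alpha t+\beta|t|+\gamma h(t)$ with $\gamma\ne0$. The components of a balanced $\sigma$-network lie in $\cE_m$. Conversely, a function with components in $\cE_m$ is a balanced $\sigma$-network if $\beta\ne0$ or if the function is odd. The width is at most a constant times the total number of terms.
\end{lemma}

\begin{proof}
The first claim is immediate. Balanced networks are closed under linear combinations, linear substitutions in the input, and stacking of outputs. The three functions
\[
\sigma(2t)-2\sigma(t)=(2\gamma\log2)\,t,\qquad\sigma(t)+\sigma(-t)=2\beta|t|,\qquad\sum_k\beta_k\sigma(\ip{w_k}{y})
\]
are balanced networks if $\sum_k\beta_kw_k=0$. Combining them gives all linear functions and all admissible sums of $h$-terms. If $\beta\neq0$, it also gives the absolute values. An odd element of $\cE_m$ equals its odd part, which contains no absolute value terms.
\end{proof}

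The logarithm arises as a resonance in Euler's equation for homogeneous functions.

\begin{lemma}\label{lem:ridge}
Let $w_1,\dots,w_K$ be nonzero and pairwise non-parallel, let $g_k$ be continuous, and let $f=\sum_kg_k(\ip{w_k}{\cdot})$ be positive homogeneous. Then $g_k(t)=P_k(t)+\alpha_k|t|+\beta_kh(t)$ with polynomials $P_k$. Furthermore, $\sum_kP_k(\ip{w_k}{\cdot})$ is linear and $\sum_k\beta_kw_k=0$.
\end{lemma}

\begin{proof}
In the sense of distributions,
\[
0=\ip{y}{\nabla f}-f=\sum_ku_k(\ip{w_k}{y}),\qquad u_k=tg_k'-g_k .
\]
Fix $k$. For each $l\ne k$, differentiate once in a direction orthogonal to $w_l$ but not to $w_k$. This removes all other summands and gives $u_k^{(K-1)}=0$. So $u_k$ is a polynomial.

The operator $g\mapsto tg'-g$ maps $t^j$ to $(j-1)t^j$ and $h(t)$ to $t$. A continuous function in its kernel is a multiple of $t$ on each half-line, and hence a combination of $t$ and $|t|$. This gives the form of $g_k$. With $P=\sum_kP_k(\ip{w_k}{\cdot})$, homogeneity now reads
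\[
P(\lambda y)-\lambda P(y)+\lambda\log\lambda\sum_k\beta_k\ip{w_k}{y}=0\qquad(\lambda>0).
\]
As $\lambda\log\lambda$ is not a polynomial, $\sum_k\beta_kw_k=0$ and $P$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Every element of $\cE_m$ is a positive homogeneous ridge sum. Conversely, assign an arbitrary nonzero direction to the constant summands, merge summands with parallel directions, and apply Lemma~\ref{lem:ridge}.
\end{proof}

To construct elements of $\cE_m$, we integrate over all scales. For bounded continuous $p$ with $p(y)=O(\|y\|_2^2)$, define
\[
(Hp)(y)=\int_0^\infty p(ry)\,\frac{dr}{r^2}.
\]
This function is continuous and positive homogeneous. If $d\ge0$ is positive homogeneous, splitting the integral at $r=1/d(y)$ shows
\begin{equation}\label{eq:Hbound}
|p|\le M\min\{1,d^2\}\quad\Longrightarrow\quad|Hp|\le2Md .
\end{equation}
If $v$ is bounded and smooth with $v(0)=0$, and $\lambda>0$, a substitution gives
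\begin{equation}\label{eq:frullani}
H\big(v(\lambda\,\cdot)-\lambda v\big)(y)=\lim_{a\to0}\lambda\int_{\lambda a}^{a}v(ry)\,\frac{dr}{r^2}=-h(\lambda)\ip{\nabla v(0)}{y}.
\end{equation}
Throughout, trigonometric polynomials may have arbitrary frequencies in $\R^m$.

\begin{lemma}\label{lem:H}
Let $p$ be a real trigonometric polynomial with $p(y)=O(\|y\|_2^2)$, that is,
\[
p(y)=\sum_k\alpha_k(1-\cos\ip{w_k}{y})+\sum_k\beta_k\sin\ip{w_k}{y},\qquad\sum_k\beta_kw_k=0 .
\]
Then $Hp(y)=\frac\pi2\sum_k\alpha_k|\ip{w_k}{y}|-\sum_k\beta_kh(\ip{w_k}{y})$. In particular, $Hp\in\cE_m$.
\end{lemma}

\begin{proof}
We have $\int_0^\infty(1-\cos rt)r^{-2}dr=\frac\pi2|t|$. By \eqref{eq:frullani} and oddness, $\int_0^\infty(\sin rt-t\sin r)r^{-2}dr=-h(t)$ for all real $t$. Insert $t=\ip{w_k}{y}$ and sum. The terms $t\sin r$ cancel because $\sum_k\beta_kw_k=0$.
\end{proof}

We prove density in a weighted form, which Section~\ref{sec:inverse} will need. Let $\cB$ be the uniform closure on $\R^m$ of the real parts of Fourier transforms of finite complex measures. These real parts are the functions
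\begin{equation}\label{eq:FS}
y\mapsto\EE\big[\alpha\cos\ip{w}{y}+\beta\sin\ip{w}{y}\big],
\end{equation}
where $(\alpha,\beta,w)$ is a random vector with $\alpha,\beta$ bounded. Convolution of measures shows that $\cB$ is a unital algebra. The Weierstrass theorem and Fourier inversion, respectively, give two further properties.
\begin{enumerate}[label=(B\arabic*)]
\item If $\Phi_1,\dots,\Phi_k\in\cB$ and $\psi:\R^k\to\R$ is continuous, then $\psi(\Phi_1,\dots,\Phi_k)\in\cB$.
\item If $P$ is an orthogonal projection and $\psi$ is continuous with compact support on its range, then $\psi\circ P\in\cB$.
\end{enumerate}
Fix a continuous $\chi\ge0$ supported in $[1,2]$ with $\int_0^\infty\chi(r)\,dr/r=1$.

\begin{lemma}\label{lem:density}
Let $V_1,\dots,V_N$ be proper subspaces of $\R^m$, $d_j=\dist(\cdot,V_j)$ and $d=\min_jd_j$. Let $g:\R^m\to\R$ be positive homogeneous and vanish on $\bigcup_jV_j$, and assume $\chi(d)g\in\cB$. Then for each $\epsilon>0$ there is $\tilde g\in\cE_m$ with $|g-\tilde g|\le\epsilon d$ on $\R^m$.
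\end{lemma}

The proof uses the following uniform law of large numbers. Suppose $\Psi(\omega,y)$ is definable in the real field with exponentiation, $Y$ is a countable set, and $\EE\sup_{y\in Y}|\Psi(\omega,y)|<\infty$ for a random vector $\omega$. Then the empirical means of $\Psi(\cdot,y)$ over independent copies of $\omega$ converge almost surely, uniformly in $y\in Y$. Indeed, this structure is o-minimal \cite{Wilkie}, so the subgraphs of the functions $\Psi(\cdot,y)$ form a Vapnik--Chervonenkis class \cite[Chapter 5]{vdD}, and \cite[Theorems 2.6.7 and 2.4.3]{vdVW} apply.

\begin{proof}
Put $\Pi=\prod_j(1-\exp(-d_j^2/2))$. If $\xi_j$ are independent standard Gaussian vectors in $V_j^\perp$, then $\Pi(y)=\EE\prod_j(1-\cos\ip{\xi_j}{y})$, so $\Pi\in\cB$. Also $0\le\Pi\le\min\{1,d^2\}$, and $\Pi\ge c:=(1-\exp(-1/2))^N$ where $d\ge1$. By (B1),
\[
\Phi:=\frac{\chi(d)\,g}{\max\{\Pi,c\}}\in\cB,\qquad\text{and}\qquad H(\Pi\Phi)=H(\chi(d)g)=g .
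\]
By \eqref{eq:Hbound}, a uniform change of at most $\epsilon/4$ in $\Phi$ changes $H(\Pi\Phi)$ by at most $\epsilon d/2$. It therefore suffices to approximate $H(\Pi\Phi)$ within $\epsilon d/2$ when $\Phi$ has the form \eqref{eq:FS}.

Take $(\alpha,\beta,w)$ independent of the $\xi_j$, let $\omega=(\alpha,\beta,w,\xi_1,\dots,\xi_N)$, and put
\[
p_\omega(y)=\big(\alpha\cos\ip{w}{y}+\beta\sin\ip{w}{y}\big)\prod_{j=1}^N\big(1-\cos\ip{\xi_j}{y}\big).
\]
Then $\EE p_\omega=\Pi\Phi$. Since $|\ip{\xi_j}{y}|\le\|\xi_j\|_2d_j(y)$, we have $|p_\omega|\le M_\omega\min\{1,d^2\}$ with the integrable constant $M_\omega=2^N(|\alpha|+|\beta|)(1+\max_j\|\xi_j\|_2^2)$. Hence $|Hp_\omega|\le2M_\omega d$, and $\EE Hp_\omega=H(\Pi\Phi)$ by Fubini's theorem. Lemma~\ref{lem:H} gives $Hp_\omega\in\cE_m$ and, with $t_\kappa=\ip{w+\sum_j\kappa_j\xi_j}{y}$,
\[
Hp_\omega(y)=-\sum_{\kappa\in\{-1,0,1\}^N}\big(-\tfrac12\big)^{\|\kappa\|_1}\Big(\frac\pi2\,\alpha|t_\kappa|+\beta h(t_\kappa)\Big).
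\]
As $d$ is semialgebraic, $\Psi(\omega,y)=Hp_\omega(y)/d(y)$ is definable on $\{d>0\}$. Apply the uniform law of large numbers on a countable dense subset $Y$ of $\{d>0\}$. Some empirical mean $\tilde g\in\cE_m$ of the functions $Hp_\omega$ satisfies $|\tilde g-H(\Pi\Phi)|\le\epsilon d/2$ on $Y$. By continuity, this holds on $\R^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uat}]
Assume (b). Apply Lemma~\ref{lem:density} with $N=1$ and $V_1=\{0\}$, so that $d(y)=\|y\|_2$. Its hypothesis holds by (B2), because $\chi(d)g$ is continuous with compact support. Lemma~\ref{lem:realize} now gives (a).

Assume (a). The network $\sigma(y_1+y_2)-\sigma(y_1)-\sigma(y_2)$ is balanced, and thus positive homogeneous. By Lemma~\ref{lem:ridge}, $\sigma(t)=P(t)+\beta|t|+\gamma h(t)$, where $P$ is a polynomial and $P(y_1+y_2)-P(y_1)-P(y_2)$ is linear. Evaluating at $0$ and applying $\partial_1\partial_2$ give $P(0)=0$ and $P''=0$. If $\beta=0$, all balanced networks are odd and cannot approximate $\|y\|_2$. If $\gamma=0$, their odd parts are linear, so they cannot approximate the odd nonlinear function $y_1^3/\|y\|_2^2$ on $\R^2$.
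\end{proof}

\section{Inverse Problems}\label{sec:inverse}

We first prove Theorem~\ref{thm:main}. We then turn to restricted isometries and to the lower bounds, and close with a comment on robustness.

\subsection{Proof of the general recovery result}

The first task is to glue given linear forms on several subspaces into one element of $\cE_m$. For subspaces of dimension at least two, this imposes infinitely many conditions on finitely many neurons, and we solve it algebraically.

Let $V_1,\dots,V_N\subset\R^m$ be subspaces. Call $\ell_1,\dots,\ell_N\in\R^m$ \emph{compatible} if $\ell_j-\ell_l\perp V_j\cap V_l$ for all $j,l$. Let $\cT$ be the ring of finite \emph{real} linear combinations of the functions $\exp(\mathrm i\ip{w}{y})$, $w\in\R^m$. The imaginary part of each element of $\cT$ is odd. Define the ideals
\[
\cJ_j=\{p\in\cT:\ p(y)=0\text{ and }\nabla p(y)=0\text{ for all }y\in V_j\}.
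\]
If $p\in\cT$ vanishes on $V_j$, then $p^2\in\cJ_j$. Let $E$ be the shift $(Eq)_k=q_{k+1}$ on sequences $(q_k)_{k\ge0}$ in $\cT$. Congruences between sequences are meant entrywise.

\begin{lemma}\label{lem:recurrence}
Let $\ell_1,\dots,\ell_N$ be compatible and $\theta_j=\exp(\mathrm i\ip{\ell_j}{\cdot})$. There are an integer $\nu\ge1$ and a sequence $q$ in $\cT$ with $q_0=1$ such that
\[
(E-\theta_j)^\nu q\equiv0\pmod{\cJ_j}\qquad\text{for all }j\in[N].
\]
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=1$, take $q_k=\theta_1^k$ and $\nu=1$. Suppose that $q$ and $\nu$ work for all $j<N$. By compatibility, for each $j<N$ there is a linear form that equals $\ip{\ell_j}{\cdot}$ on $V_j$ and $\ip{\ell_N}{\cdot}$ on $V_N$. The corresponding exponential $\theta_j'\in\cT$ equals $\theta_j$ on $V_j$ and $\theta_N$ on $V_N$. Put
\[
\Gamma(E)=\prod_{j<N}(E-\theta_j')^{\nu+1}.
\]
This is a monic polynomial of degree $\mu=(N-1)(\nu+1)$. For $j<N$ we have $(\theta_j-\theta_j')^2\in\cJ_j$. By the binomial theorem, $(E-\theta_j')^{\nu+1}$ is therefore a multiple of $(E-\theta_j)^\nu$ modulo $\cJ_j$. Hence $\Gamma(E)q\equiv0$ modulo $\cJ_j$.

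Let $q'$ be the solution of the recurrence $\Gamma(E)q'=0$ with $q'_k=q_k$ for $k<\mu$. Then $q'_0=1$. Modulo $\cJ_j$ with $j<N$, the sequences $q$ and $q'$ solve the same monic recurrence with the same initial values. So they are congruent, and $q'$ inherits the required property for $j<N$.

For $j=N$, put $X=E-\theta_N$ and write $\Gamma(E)=\prod_{l=1}^\mu(X-z_l)$, where each $z_l\in\cT$ vanishes on $V_N$. Multiplying by $\prod_l(X+z_l)$ gives
\[
0=\prod_{l=1}^{\mu}(X^2-z_l^2)\,q'\equiv X^{2\mu}q'\pmod{\cJ_N}.
\]
Thus $q'$ and $2\mu\ge\nu$ work for all $j\le N$.
\end{proof}

\begin{lemma}[Exact interpolation]\label{lem:interpolation}
Let $\ell_1,\dots,\ell_N$ be compatible. There is $F\in\cE_m$ such that for every $j\in[N]$,
\[
F=\ip{\ell_j}{\cdot}+Hp_j ,
\]
where $p_j$ is a real trigonometric polynomial with $|p_j|\le M_0\min\{1,\dist(\cdot,V_j)^2\}$ for some constant $M_0$. In particular, $F=\ip{\ell_j}{\cdot}$ on $V_j$.
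\end{lemma}

\begin{proof}
Take $q$ and $\nu$ from Lemma~\ref{lem:recurrence}. The $\nu$-th differences of the sequence $(\theta_j^{-k}q_k)_k$ lie in $\cJ_j$. By Newton's interpolation formula,
\begin{equation}\label{eq:newton}
q_k\equiv\theta_j^k\,P_j(k,\cdot)\pmod{\cJ_j}\qquad(k\ge0),
\end{equation}
where $P_j$ is a polynomial in $k$ of degree less than $\nu$, with coefficients in $\cT$ and constant coefficient $q_0=1$. Let $u_j\in\cT$ be its coefficient of $k$, and let $v_j=\im u_j$.

By Lagrange interpolation, there are real $\lambda_0,\dots,\lambda_{3\nu}$ with $\sum_k\lambda_kQ(k)=Q'(0)$ for all polynomials $Q$ of degree at most $3\nu$. Define
\[
p(y)=\im\sum_{k=0}^{3\nu}\lambda_k\,q_k(2y)\,q_k(-y)^2,\qquad
\ell=\im\sum_{k=0}^{3\nu}\lambda_k\nabla q_k(0).
\]
Neither depends on $j$. We now evaluate both using \eqref{eq:newton} for a fixed $j$.

The ideal $\cJ_j$ is invariant under $y\mapsto2y$ and $y\mapsto-y$, and $\theta_j(2y)\theta_j(-y)^2=1$. So $q_k(2y)q_k(-y)^2$ is congruent to $P_j(k,2y)P_j(k,-y)^2$. This polynomial in $k$ has degree at most $3\nu$, and its coefficient of $k$ is $u_j(2y)+2u_j(-y)$. Since $v_j$ is odd, the real trigonometric polynomial
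\[
p_j:=\frac{p-v_j(2\,\cdot)+2v_j}{2\log2}
\]
vanishes on $V_j$ together with its gradient. It is bounded and has bounded second derivatives, so Taylor's theorem gives the stated bound. As $0\in V_j$ and $v_j(2y)-2v_j(y)=O(\|y\|_2^2)$, also $p(y)=O(\|y\|_2^2)$.

Elements of $\cJ_j$ have zero gradient at the origin, so \eqref{eq:newton} yields
\[
\nabla q_k(0)=\mathrm i\,k\,P_j(k,0)\,\ell_j+\nabla_yP_j(k,0).
\]
The right side is a polynomial in $k$ of degree at most $\nu$, and its coefficient of $k$ is $\mathrm i\ell_j+\nabla u_j(0)$. Thus $\ell=\ell_j+\nabla v_j(0)$.

Put $F=\ip{\ell}{\cdot}+Hp/(2\log2)$, which lies in $\cE_m$ by Lemma~\ref{lem:H}. By \eqref{eq:frullani} with $\lambda=2$,
\[
F=\ip{\ell}{\cdot}+Hp_j-\ip{\nabla v_j(0)}{\cdot}=\ip{\ell_j}{\cdot}+Hp_j .\qedhere
\]
\end{proof}

Together with \eqref{eq:Hbound}, this lemma already gives exact and stable recovery with some finite constant. To reach the optimal constant, we correct $F$ by means of Lemma~\ref{lem:density}.

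We use two classical results. By Kirszbraun's theorem, a Lipschitz map from a subset of $\R^m$ to $\R^n$ extends to $\R^m$ with the same Euclidean Lipschitz constant; it is used for decoders in \cite[Section 4.1]{BHK} as well. By the Markov--Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set in a locally convex Hausdorff space have a common fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $U=\bigcup_{j=1}^NU_j$ with subspaces $U_j$. Injectivity on $U$ means that $\ker A$ meets each $U_j+U_l$ trivially, so $\tau>0$. A function that satisfies the recovery bound with constant $D$ maps $Ax'$ to $x'$ for $x'\in U$. Taking $e=Ax'-Ax$ shows $D\ge1/\tau$.

Put $V_j=AU_j$ and choose matrices $B_j\in\R^{n\times m}$ with $B_jAx=x$ for $x\in U_j$. If some $V_j$ equals $\R^m$, then $U=U_j$ and $B_j$ has norm $1/\tau$, so we can take $f=B_j$ by Lemma~\ref{lem:realize}. Assume from now on that all $V_j$ are proper, and let $d_j$ and $d$ be as in Lemma~\ref{lem:density}.

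\medskip\noindent\textbf{Step 1: An exact network.}
By injectivity, $B_j$ and $B_l$ agree on $V_j\cap V_l$. Applying Lemma~\ref{lem:interpolation} row by row gives $F:\R^m\to\R^n$ with components in $\cE_m$ and
\begin{equation}\label{eq:F}
F=B_j+Hp_j,\qquad\|p_j\|_2\le M_0\min\{1,d_j^2\}\qquad(j\in[N]),
\end{equation}
where the $p_j$ are now vectors of real trigonometric polynomials.

\medskip\noindent\textbf{Step 2: Optimal decoders for subfamilies.}
Let $\emptyset\ne J\subset[N]$, $V_J=\bigcap_{l\in J}V_l$ and $j\in J$. Consider the $\tau^{-1}$-Lipschitz maps $\varphi:\R^m\to\R^n$ with $\varphi(Ax)=x$ for all $x\in\bigcup_{l\in J}U_l$. They form a convex set, which is compact for pointwise convergence and nonempty by Kirszbraun's theorem. The commuting maps $\varphi\mapsto\varphi(\cdot+v)-B_jv$, $v\in V_J$, preserve this set. Their common fixed points form a nonempty compact convex set, which is preserved by the commuting maps $\varphi\mapsto\lambda^{-1}\varphi(\lambda\,\cdot)$, $\lambda>0$. A second application of the Markov--Kakutani theorem gives a member $f_J$ that is positive homogeneous and for which $f_J-B_j$ is invariant under translations by $V_J$.

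\medskip\noindent\textbf{Step 3: A nearly optimal decoder.}
Let $M=\max\{1,4/\epsilon\}$. Choose a continuous $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,M]$ and $0$ on $[2M,\infty)$. On $\{d>0\}$, put
\[
\pi_J=\prod_{j\in J}\eta(d_j/d)\prod_{j\notin J}\big(1-\eta(d_j/d)\big),\qquad f_*=\sum_{J\neq\emptyset}\pi_Jf_J .
\]
These weights sum to $1$, because $\pi_\emptyset=0$. On $AU$, put $f_*(Ax)=x$. Then $f_*$ is positive homogeneous. We claim that
\begin{equation}\label{eq:fstar}
\|f_*(y)-x\|_2\le\frac{1+\epsilon/2}{\tau}\,\|y-Ax\|_2\qquad(x\in U,\ y\in\R^m).
\end{equation}
For $d(y)=0$ this follows from \eqref{eq:tau}. Otherwise, it suffices to prove the bound for each $f_J$ with $\pi_J(y)>0$. Let $x\in U_j$. If $j\in J$, the Lipschitz property of $f_J$ gives the bound. If $j\notin J$, then $Md(y)<d_j(y)\le\|y-Ax\|_2$. Choose $l$ and $x'\in U_l$ with $\|y-Ax'\|_2=d(y)$. Then $l\in J$, and
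\[
\|f_J(y)-x\|_2\le\frac{d(y)+\|Ax'-Ax\|_2}{\tau}\le\frac{2d(y)+\|y-Ax\|_2}{\tau}\le\frac{1+2/M}{\tau}\|y-Ax\|_2 .
\]

\medskip\noindent\textbf{Step 4: Correcting the network.}
The function $g=f_*-F$ is positive homogeneous and vanishes on $AU$. We show that the components of $\chi(d)g$ lie in $\cB$.

Extend $\chi(d)\pi_J$ by zero to $\{d=0\}$. It is then a continuous function of $(d_1,\dots,d_N)$, and it does not change if each $d_j$ is replaced by $\min\{d_j,4M\}$. These truncated distances lie in $\cB$ by (B2), so $\chi(d)\pi_J\in\cB$ by (B1).

The function $\zeta_J=\prod_{l\in J}\eta(d_l/4)\in\cB$ equals $1$ wherever $\chi(d)\pi_J\ne0$. Choosing $j=j(J)\in J$ and using \eqref{eq:F}, we obtain
\[
\chi(d)\,g=\sum_{J\ne\emptyset}\chi(d)\pi_J\,\big(\zeta_J\,(f_J-B_j)-\zeta_J\,Hp_j\big).
\]
The function $\zeta_J(f_J-B_j)$ is continuous and depends only on the projection of $y$ onto $V_J^\perp$. It has compact support there, since $\sum_{l\in J}d_l$ is a norm on $V_J^\perp$. So its components lie in $\cB$ by (B2).

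For $0<a<b<\infty$, the components of $\int_a^bp_j(ry)r^{-2}dr$ are real Fourier transforms of finite measures. This integral differs from $Hp_j(y)$ by at most $M_0(a\,d_j(y)^2+1/b)$. Since $d_j\le8M$ on the support of $\zeta_J$, letting $a\to0$ and $b\to\infty$ shows that the components of $\zeta_JHp_j$ lie in $\cB$ as well.

Lemma~\ref{lem:density} now gives $\tilde g$ with components in $\cE_m$ and $\|g-\tilde g\|_2\le\epsilon d/(2\tau)$. As $d(y)\le\|y-Ax\|_2$ for $x\in U$, \eqref{eq:fstar} shows that $F+\tilde g$ satisfies the bound of the theorem. Because $U=-U$, so does its odd part. By Lemma~\ref{lem:realize}, this odd part is a balanced $h$-network.
\end{proof}

\subsection{Restricted isometries}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Apply Theorem~\ref{thm:main} to $U=\Sigma_s$, for which $\tau\ge1-\delta$. Given $x$, let $x'\in\Sigma_s$ attain $\sigma_s(x)_1$, and regard $A(x-x')+e$ as the noise. The columns of $A$ have norm at most $1+\delta$, so this noise has norm at most $(1+\delta)\sigma_s(x)_1+\|e\|_2$. It remains to add $\|x-x'\|_2\le\sigma_s(x)_1$.
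\end{proof}

For Theorem~\ref{thm:poly}, we threshold $A^Ty$ at a level proportional to $\|y\|_2$. The next lemma shows that one balanced layer can do this without first computing the norm.

\begin{lemma}\label{lem:threshold}
There is an absolute constant $C$ such that for all $m\ge1$ and $\epsilon\in(0,1)$, some odd $\varphi\in\cE_{1+m}$ with at most $(2m/\epsilon)^C$ terms satisfies
\[
|\varphi(u,y)-u|\le C\|y\|_2\quad\text{for all }(u,y),\qquad
|\varphi(u,y)|\le\epsilon\|y\|_2\quad\text{if }|u|\le\|y\|_2 .
\]
\end{lemma}

\begin{proof}
It suffices to obtain $O(\epsilon)$ in place of $\epsilon$ in the second bound. Fix a smooth, odd, $2\pi$-periodic $P$ that vanishes on $[-1,1]$ and has $\int_0^\infty P(r)r^{-2}dr=1$. Then $\int_0^\infty P(ru)r^{-2}dr=u$ for all $u\in\R$.

Let $\nu=\lceil8\log(1/\epsilon)\rceil$, and let $Q(z)$ be the probability that a binomial variable with parameters $\nu,z$ is at least $\nu/2$. By the inequalities of Markov and Hoeffding, $Q(z)\le2z$ on $[0,1]$ and $Q(z)\ge1-\epsilon$ on $[3/4,1]$. So $T(y)=Q(1-\exp(-2\|y\|_2^2))$ satisfies $0\le T(y)\le\min\{1,4\|y\|_2^2\}$, and $T(y)\ge1-\epsilon$ for $\|y\|_2\ge1$. Put
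\[
\varphi_0(u,y)=u-\int_0^\infty P(ru)T(ry)\frac{dr}{r^2}=\int_0^\infty P(ru)\big(1-T(ry)\big)\frac{dr}{r^2}.
\]
The first expression gives $|\varphi_0-u|\le4\|P\|_\infty\|y\|_2$. If $|u|\le\|y\|_2$, the second integrand vanishes for $r\|y\|_2\le1$, so $|\varphi_0|\le\epsilon\|P\|_\infty\|y\|_2$.

It remains to replace $P$ and $T$ by trigonometric polynomials. Let $Z(y)=1-\exp(-\|y\|_2^2/2)=\EE(1-\cos\ip{\xi}{y})$, where $\xi$ is standard Gaussian. Expanding $Q$ and using $T(0)=0$ gives
\[
T(y)=\sum_{j=1}^\nu c_jZ(2\sqrt j\,y),\qquad\sum_j|c_j|\le3^\nu=O(\epsilon^{-9}).
\]
Let $\tilde Z$ be the empirical version of $Z$ from $K\geq2$ samples, and let $\Delta(r)=\sup_{\|y\|_2=1}|\tilde Z(ry)-Z(ry)|$. Then
\[
\EE\Delta(r)\le\min\{2,\ mr^2,\ 4r\sqrt{m/K}\}.
\]
The first two bounds follow from $0\le1-\cos t\le\min\{2,t^2/2\}$. The third follows from symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, since $1-\cos t$ is $1$-Lipschitz and vanishes at $0$. Splitting at $r=K^{\pm1/2}$ gives $\EE\int_0^\infty\Delta(r)r^{-2}dr=O(mK^{-1/2}\log K)$. Hence there is a sample of size $K=(2m/\epsilon)^{O(1)}$ for which $\tilde T(y)=\sum_jc_j\tilde Z(2\sqrt j\,y)$ satisfies
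\[
\int_0^\infty|\tilde T(ry)-T(ry)|\,\frac{dr}{r^2}\le\epsilon\|y\|_2\qquad\text{for all }y .
\]
Let $\tilde P$ be a partial sum of the sine series of $P$ with $O(1/\epsilon)$ terms and $\|P-\tilde P\|_\infty\le\epsilon$. Then $p(u,y)=\tilde P(u)\tilde T(y)$ is an odd trigonometric polynomial with $O(\nu K/\epsilon)$ terms, and $p(u,y)=O(\|y\|_2^2)$. By Lemma~\ref{lem:H}, $\varphi=u-Hp$ lies in $\cE_{1+m}$. Finally, $|\varphi-\varphi_0|\le(\|P\|_\infty+5)\epsilon\|y\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\varphi$ from Lemma~\ref{lem:threshold} with $\epsilon=n^{-1/2}$. Put $\theta=10\delta/\sqrt s$ and $f_j(y)=\varphi(\ip{a_j}{y},\theta y)$ for $j\in[n]$. By Lemma~\ref{lem:realize}, $f$ is a balanced $h$-network of width $n^{O(1)}$.

Let $y=Ax+e$ with $x,e$ as in the theorem, so that $\frac12\|x\|_2\le\|y\|_2\le\frac32\|x\|_2$. Put $z=A^Ty-x$. Let $I$ consist of the support of $x$ and the $s$ further indices with the largest $|z_j|$, or of all indices if fewer remain. The RIP gives $\|A_I^TA_I-\mathrm{Id}\|_{2\to2}\le3\delta$, and therefore
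\[
\|z_I\|_2\le3\delta\|x\|_2+(1+\delta)\|e\|_2\le5\delta\|x\|_2\le10\delta\|y\|_2 .
\]
For $j\notin I$, it follows that $|\ip{a_j}{y}|=|z_j|\le\|z_I\|_2/\sqrt s\le\theta\|y\|_2$. We use the first bound of Lemma~\ref{lem:threshold} on $I$ and the second on its complement:
\[
\|f(y)-x\|_2\le\|z_I\|_2+\sqrt{2s}\,C\theta\|y\|_2+\sqrt n\,\epsilon\theta\|y\|_2=O(\delta)\|x\|_2 .\qedhere
\]
\end{proof}

\subsection{Lower bounds}

Both lower bounds extract a linear decoder from the network. They then conclude with the rank argument of \cite{BHK}. If $Z\in\R^{n\times n}$ has rank at most $m$, then $\|Z-\mathrm{Id}\|_F^2\ge n-m$, and hence
\begin{equation}\label{eq:rank}
\max_j\|Z\mathbf e_j-\mathbf e_j\|_2\ge\sqrt{1-m/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta$ be the supremum, which we may assume finite. Passing to odd parts preserves the hypotheses and does not increase $\delta$, so let all $g_k$ be odd. Put $\gamma_k(u)=\exp(-u)g_k(\exp u)$. Below, $T\to+\infty$ in case (i) and $T\to-\infty$ in case (ii). In either case $\gamma_k(T)=o(|T|)$. Thus, for fixed $t>0$,
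\[
\frac1T\int_0^T\exp(-u)\,g_k(t\exp u)\,du=\frac tT\int_{\log t}^{T+\log t}\gamma_k(u)\,du=t\,\mu_k(T)+o(1),
\]
where $\mu_k(T)=\frac1T\int_0^T\gamma_k(u)\,du$. By oddness, the left side equals $t\mu_k(T)+o(1)$ for every real $t$. With $L_T=\sum_k\mu_k(T)c_kw_k^T$, we get
\[
\frac1T\int_0^T\exp(-u)\,f(\exp(u)\,a_j)\,du=L_Ta_j+o(1).
\]
The left side is an average of vectors within distance $\delta$ of $\mathbf e_j$. Apply \eqref{eq:rank} to $Z=L_TA$ and pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\textbf{Upper bound.}
Fix a network $\sum_kc_kh(\ip{w_k}{y})$ from Theorem~\ref{thm:main} with $(1+\epsilon)/\tau\le D$. For the admissible inputs $y=Ax+e$, we have $|\ip{w_k}{y}|\le C_1\|x\|_2\le C_1R$ with $C_1$ independent of $R$. Let $\eta\in(0,1)$. Interpolate $h$ piecewise linearly at the nodes $\pm(1+\eta)^j$, $j\geq0$, and at a sufficiently fine fixed grid in $[-1,1]$. Since $|h''(t)|=1/|t|$, the error is at most $\eta(1+|t|)$. On $[-C_1R,C_1R]$ the interpolant has $O(\log R)$ pieces, so it is a $\relu$ network of that width. Substituting it for $h$ adds an error of at most $\eta(1+C_1)\sum_k\|c_k\|_2\,\|x\|_2$, because $\|x\|_2\ge1$. For small $\eta$, independent of $R$, this is at most $\delta\|x\|_2$.

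\medskip\noindent\textbf{Lower bound.}
Let $f(y)=c_0+\sum_{k=1}^Kc_k\relu(\ip{w_k}{y}+b_k)$ satisfy the recovery bound. We may assume $\|w_k\|_2=1$. Fix $\eta\in(0,1)$ and $\lambda>1$ with
\[
\delta':=(\delta+D\eta)\frac{\lambda+1}{\lambda-1}<\sqrt{1-m/n},
\]
and put $M=1+\max_j\|a_j\|_2$. Draw $y_j$ uniformly from the ball of radius $\eta$ around $a_j$. For a unit vector $w$, the variable $\ip{w}{y_j}$ lies in $[-M,M]$ and has a density bounded independently of $w$. So $\EE\log(\lambda M/|\ip{w}{y_j}|)\le C_2$, with $C_2$ independent of $w$, $f$ and $R$.

Call a scale $\rho>0$ \emph{bad} if, for some $j$ and $k$,
\[
\frac{|b_k|}{\lambda M}<\rho<\frac{|b_k|}{|\ip{w_k}{y_j}|}.
\]
With respect to $d\rho/\rho$, the bad scales have expected measure at most $C_2nK$. Suppose that $C_2nK<\log(R/\lambda)$. Then we can fix $y_1,\dots,y_n$ and a scale $\rho\in[1,R/\lambda]$ that is not bad. For each $k$, either $\lambda\rho M\le|b_k|$, or $\rho|\ip{w_k}{y_j}|\ge|b_k|$ for all $j$.

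The odd part of $t\mapsto\relu(t+b_k)$ is
\[
\psi_k(t)=\tfrac12\big(t+\sign(b_k)\sign(t)\min\{|t|,|b_k|\}\big).
\]
At $t=\ip{w_k}{y_j}$, the quotient $(\psi_k(\lambda\rho t)-\psi_k(\rho t))/((\lambda-1)\rho)$ equals $\frac12(1+\sign b_k)t$ in the first case and $\frac12t$ in the second. The case does not depend on $j$. Hence there is a single matrix $L\in\R^{n\times m}$ such that the odd part $g$ of $f$ satisfies
\[
\frac{g(\lambda\rho y_j)-g(\rho y_j)}{(\lambda-1)\rho}=Ly_j\qquad(j\in[n]).
\]
The recovery bound at $x=\pm r\mathbf e_j$ gives $\|g(ry_j)-r\mathbf e_j\|_2\le(\delta+D\eta)r$ for $1\le r\le R$. So $\|Ly_j-\mathbf e_j\|_2\le\delta'$ for all $j$. This contradicts \eqref{eq:rank} for $Z=(Ly_1\ \cdots\ Ly_n)$. Therefore $K\ge\log(R/\lambda)/(C_2n)$.
\end{proof}

\subsection{Robustness}

In \cite[Section 4.4]{BHK}, large Lipschitz constants are reconciled with good behaviour under noise by restricting attention to noise above a small threshold. Our networks need no such threshold, although for $U=\Sigma_s$ and $m<n$ they are never Lipschitz.

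To see this, write a component of a positive homogeneous ridge sum as in Lemma~\ref{lem:ridge}. If $\beta_k\ne0$, its slope is unbounded near any point of $w_k^\perp$ that lies on none of the other hyperplanes. A Lipschitz example therefore has no $h$-terms, and Theorem~\ref{thm:lower} applies to it. So with one hidden layer, every scale invariant decoder that beats the error $\sqrt{1-m/n}$ has infinite Lipschitz constant. By Theorem~\ref{thm:main}, it can still be nearly optimally robust to adversarial noise of every size.

\section{Discussion}\label{sec:discussion}

Scale invariant sparse recovery does not in itself require a second hidden layer. That requirement belongs to $\relu$ and the other locally Lipschitz activations. Apart from $t$ and $|t|$, exactly one further building block is available to a homogeneous network with one hidden layer, namely $t\log|t|$, and it suffices for exact recovery with nearly optimal stability.

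Two questions remain open. First, we do not know the least width needed for exact recovery: the recursion in Lemma~\ref{lem:recurrence} grows very quickly, and Theorem~\ref{thm:poly} gives only approximate recovery, with an exponent that we have not optimized. Second, all our results concern existence. For fixed $W_1$, the constraint $W_2W_1=0$ is linear in $W_2$ and can be enforced by a projection, but we have not studied whether balanced networks can be trained efficiently.

\begin{thebibliography}{99}

\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{BHK} S. Bamberger, R. Heckel, F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.

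\bibitem{Brunck} F. Brunck, C. Hertrich, K. Rue\ss, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{Chen} X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. \emph{NeurIPS}, 2018.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{FR} S. Foucart, H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GL} K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.

\bibitem{KP} N. J. Kalton, N. T. Peck. Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.} 255, 1979.

\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Mohan} S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. \emph{ICLR}, 2020.

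\bibitem{vN} T. D. H. van Nuland. Noncompact uniform universal approximation. arXiv:2308.03812, 2023.

\bibitem{Pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem{Polyakov} A. Polyakov. Homogeneous artificial neural network. arXiv:2311.17973, 2023.

\bibitem{Ribe} M. Ribe. Examples for the nonlocally convex three space problem. \emph{Proc. Amer. Math. Soc.} 73, 1979.

\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Tang} H. Tang, Z. Huang, J. Gu, B.-L. Lu, H. Su. Towards scale-invariant graph-related problem solving by iterative homogeneous GNNs. \emph{NeurIPS}, 2020.

\bibitem{vdVW} A. W. van der Vaart, J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

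\bibitem{Zimmermann} J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

\end{thebibliography}

\end{document}
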